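# A Sharp Threshold for Pooling Quantiles in Kink Models with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite quantile regression sharpens the estimate of a kink point by assuming that several quantile levels share it. We determine how far this assumption can be relaxed. Let a kink model hold at $K+1$ equally spaced levels, where $K\to\infty$, and let the kink location change at most $s$ times, at unknown levels. There are $n$ observations, with a fixed number of dependent visits per subject. The slope change is bounded away from zero, and the conditional density is Lipschitz and bounded below. The critical number of changes is
$$s^*=\sqrt K+K^2/\sqrt n .$$
Around a smooth location model whose covariates are independent across visits, the normalized local minimax risk for the kink at one level tends to the efficiency bound for an exactly common kink if and only if $s/s^*\to0$. It tends to the asymptotic variance of the single quantile estimator, so that pooling gains nothing, if and only if $s/s^*\to\infty$. No minimum size is imposed on the changes. For densities with $r$ derivatives, $K^2$ is replaced by $K^{r+1}$.

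## 1 Introduction

Quantile regression describes how covariates act on each part of a response distribution. In a kink model the conditional quantile is continuous and piecewise linear in one covariate, and the point where the slope changes is often the parameter of main interest. Li et al. (2011) studied this model for independent data, and Li, Dowling and Chappell (2015) extended it to longitudinal data. Several kinks and working correlation structures were treated by Zhong, Wan and Zhang (2020) and Wan et al. (2021). These methods fit one quantile level at a time.

Precision can be gained if different levels share the kink. Zhang, Wang and Zhu (2017) proposed a composite estimator of a common kink, and Wan (2020) developed it for longitudinal data. Wan closes by observing that a set of levels with a common kink is hard to find, because the kink may be shared only within regions of neighbouring levels. He suggests a fused penalty and leaves its study open.

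Fused penalties across quantiles have oracle properties in linear models with a fixed number of levels (Jiang, Wang and Bondell, 2013). Such properties are pointwise and can conceal a poor maximal risk (Leeb and Pötscher, 2008). Efficient combinations of quantiles are known when the restrictions across levels are given (Zhao and Xiao, 2014; Chen et al., 2017). None of these results says whether the gain from pooling survives, uniformly, when the regions are unknown.

This paper answers that question for a growing grid of equally spaced levels, a nonvanishing slope change and a smooth positive conditional density. There are three contributions.

First, kinks cannot move freely between levels. With a Lipschitz density, ordinary coefficients at adjacent levels can differ by order $1/K$, but kink locations can differ only by order $1/K^2$.

Second, when $s=o(s^*)$, we construct an estimator that is uniformly asymptotically linear, with no bias from the changes. This result allows heteroscedasticity and arbitrary dependence within subjects.

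Third, and chiefly, we prove a matching lower bound around location models with independent covariates. Once $s/s^*\to\infty$, no estimator has a smaller limiting maximal risk than the single quantile estimator. This can happen even though an oracle that knows the regions keeps the whole gain. The minimax constants on both sides of the threshold are exact.

The term $\sqrt K$ has a known source. It is the elbow in the minimax rate for estimating the sum of a sparse Gaussian mean vector (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017). From that work we borrow symmetric thresholding and the second moment method for sparse mixtures. The term $K^2/\sqrt n$ comes from the geometry of a kink. To our knowledge, the combined threshold and the resulting minimax theorem are new.

Section 2 gives the model, the estimator and its expansion. Section 3 states the minimax theorem, and Section 4 discusses its scope. All proofs are in the Appendix.

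## 2 Model and Asymptotic Property

### 2.1 Model setup and estimation

We observe $N$ independent subjects with common law $P$. Subject $i$ contributes pairs $(Y_{ij},W_{ij})$ for $j=1,\dots,m$, where $m$ is fixed, and $n=Nm$. Each pair is distributed as $(Y,W)$, with $W=(X,Z^\top)^\top\in[0,1]^{1+q}$. Dependence within a subject is unrestricted.

Write $F(\cdot|w)$ and $Q(\cdot|w)$ for the conditional distribution and quantile functions of $Y$. Fix $0<a<b<1$ and put
$$\tau_k=a+k\delta,\qquad \delta=(b-a)/K,\qquad k=0,\dots,K,$$
where $K=K_n\to\infty$. The model is
$$Q(\tau_k|w)=\mu_{\theta_k}(w),\qquad \mu_\theta(w)=\alpha+\beta x+z^\top\gamma+\Delta(x-t)_+ , \tag{2.1}$$
with $\theta=(\alpha,\beta,\gamma^\top,\Delta,t)^\top$. Every coordinate of $\theta_k$ may depend on $k$. The target is $t_\ell$, where $\tau_\ell\to\tau\in(a,b)$. Define
$$\mathbf x_t(w)=(1,x,z^\top,(x-t)_+,1\{x>t\})^\top,\qquad \dot\mu_\theta=\operatorname{diag}(1,\dots,1,-\Delta)\,\mathbf x_t .$$

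Choose nonrandom weights $\omega_0,\dots,\omega_K$ with sum one and with $\sum_k|\omega_k|$ bounded in $n$. Put $\Omega_k=\sum_{l\ge k}\omega_l$ for $k>\ell$, and $\Omega_k=-\sum_{l<k}\omega_l$ for $k\le\ell$. For any sequence $(y_k)$,
$$\sum_{k=0}^K\omega_ky_k=y_\ell+\sum_{k=1}^K\Omega_k(y_k-y_{k-1}). \tag{2.2}$$
The estimator applies this identity to single level estimates and clips their increments.

Split the subjects into three equal folds, with averages over observations $\mathbb P_1,\mathbb P_2,\mathbb P_3$. We take $N$ divisible by three, discarding at most two subjects. The parameter set $\Theta$ and the smoothness index $r$ are specified in Section 2.2.

**Step 1.** Let $\tilde\theta_k$ minimize $\mathbb P_1\rho_{\tau_k}\{Y-\mu_\theta(W)\}$ over $\Theta$, where $\rho_u(y)=y(u-1\{y<0\})$.

**Step 2.** Compute a kernel estimate of the Jacobian, as in Powell (1991):
$$\tilde J_k=\tfrac12n^{1/3}\,\mathbb P_2\big[\mathbf x_{\tilde t_\ell}\,\dot\mu_{\tilde\theta_k}^\top\,1\{|Y-\mu_{\tilde\theta_k}|\le n^{-1/3}\}\big].$$
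Let $\tilde{\mathbf j}_k^\top$ be the last row of $\tilde J_k^{-1}$ if this inverse exists and has operator norm at most $M$, and zero otherwise. Here $M$ is a sufficiently large constant.

**Step 3.** Form the one-step estimates
$$\check t_k=\tilde t_k+\mathbb P_3\tilde\phi_k,\qquad \tilde\phi_k=\tilde{\mathbf j}_k^\top\mathbf x_{\tilde t_\ell}(W)\,\big(\tau_k-1\{Y\le\mu_{\tilde\theta_k}(W)\}\big).$$

**Step 4.** Choose $\lambda\in[1,n]$. Let $\psi(y)=\lambda\tanh(y/\lambda)$ if $K^{2r+1}\le n$, and $\psi(y)=y$ otherwise. Compute
$$\check t_\ell+(nK)^{-1/2}\sum_{k=1}^K\Omega_k\,\psi\big\{\sqrt{nK}(\check t_k-\check t_{k-1})\big\}. \tag{2.3}$$
The estimator $\hat t$ is the average of (2.3) over the three cyclic rotations of the folds.

### 2.2 Large sample properties

Fix an integer $r\ge1$ and a constant $L$. Let $\Theta$ be a compact box on which $\Delta\ne0$ and $0<t<1$. For $0\le s\le K$, let $\mathcal P(K,s)$ consist of the laws satisfying the following conditions.

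- **(A1)** Equation (2.1) holds for all $w$ and $k$, with $\theta_k\in\Theta$.
- **(A2)** $W$ has a density between $1/L$ and $L$ on $[0,1]^{1+q}$.
- **(A3)** For every $w$, the function $F(\cdot|w)$ has a derivative $f(\cdot|w)\ge1/L$ on $[Q(a|w)-1/L,\;Q(b|w)+1/L]$. On this interval $f,\dots,f^{(r-1)}$ are bounded by $L$, and $f^{(r-1)}$ is $L$-Lipschitz.
- **(A4)** The set $\mathcal S=\{k:t_k\ne t_{k-1}\}$ has at most $s$ elements.

The case $r=1$ is the Lipschitz smoothness used by Wan (2020), and $s=0$ is his common kink assumption. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $K$, $s$, $\lambda$ or $P$.

**Proposition 2.1.** *Under (A1)–(A3), if $K\ge2r$, then $\max_k|t_k-t_{k-1}|\le CK^{-r-1}$.*

Define the threshold
$$s^*=\sqrt K+K^{r+1}/\sqrt n .$$
Let $J_k=E\{f(\mu_{\theta_k}|W)\,\mathbf x_{t_\ell}\dot\mu_{\theta_k}^\top\}$, which is invertible for large $n$. Let $\mathbf j_k^\top$ be the last row of $J_k^{-1}$, and put
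$$\phi_k=\mathbf j_k^\top\mathbf x_{t_\ell}(W)\big(\tau_k-1\{Y\le\mu_{\theta_k}(W)\}\big),\qquad \phi_\omega=\sum_k\omega_k\phi_k .$$
When the kink is common, $\phi_k$ is the influence function of the single quantile estimator at level $\tau_k$.

**Theorem 2.1.** *Suppose that $K\to\infty$ and $s=O(s^*)$. Then, uniformly over $P\in\mathcal P(K,s)$ and $\lambda\in[1,n]$,*
$$\sqrt n(\hat t-t_\ell)=n^{-1/2}\sum_{i,j}\phi_\omega(Y_{ij},W_{ij})+B_n+\Xi_n ,$$
*where $B_n$ is nonrandom, $|B_n|\le C\lambda s/s^*$, and $(E\Xi_n^2)^{1/2}\le C/\lambda+o(1)$.*

If $s=o(s^*)$, choose $\lambda\to\infty$ with $\lambda s/s^*\to0$. Both error terms then vanish uniformly, whatever the positions and sizes of the changes.

## 3 Minimax Bound for Kink Point

### 3.1 The local minimax risk

We study risks around a fixed law $P_0$, under which
$$Y_{ij}=\mu_{\theta^*}(W_{ij})+e_{ij}.$$
Write $t^*$ and $\Delta^*$ for the kink and slope change in $\theta^*$. We assume the following.

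- **(A5)** Under $P_0$, the covariates $W_{i1},\dots,W_{im}$ are independent of each other and of $e_i=(e_{i1},\dots,e_{im})$. The vector $e_i$ has a positive continuous density. Its coordinates have a common distribution function $F_0$ with a positive, infinitely differentiable density $f_0$.
- **(A6)** $P_0$ satisfies (A2) and (A3) with $L/2$ in place of $L$. The points $\theta^*+(F_0^{-1}(u),0,\dots,0)^\top$, $u\in[a,b]$, are interior to $\Theta$.

Errors within a subject may be strongly dependent. The random intercept designs in Cases 1 and 4 of Wan (2020) qualify, with equal numbers of visits, rescaled covariates and suitable $L$ and $\Theta$.

Let $\mathcal N_n=\{P:|dP/dP_0-1|\le1/\log n\}$ and define
$$\mathcal R_n=\inf_{T}\ \sup_{P\in\mathcal P(K,s)\cap\mathcal N_n} n\,E_P(T-t_\ell)^2,$$
where the infimum is over all estimators.

Put $g=f_0\circ F_0^{-1}$. Let $D(W)$ be the residual of $-\Delta^*1\{X>t^*\}$ after projection on $(1,X,Z^\top,(X-t^*)_+)$ in $L^2(P_0)$. Then $E_0D=0$ and $V=E_0D^2>0$. Define
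$$\sigma_{\rm single}^2=\frac{\tau(1-\tau)}{Vg(\tau)^2},\qquad \sigma_{\rm pool}^2=\frac1{VI},\qquad I=\frac{g(a)^2}{a}+\int_a^bg'(u)^2du+\frac{g(b)^2}{1-b}.$$
The first quantity is the asymptotic variance of the single quantile estimator. The form of $I$ is familiar from optimal combinations of quantiles (Zhao and Xiao, 2014).

Let $p_*$ equal $g$ on $[a,b]$, vanish at $0$ and $1$, and be linear on $[0,a]$ and $[b,1]$. Then $I=\int_0^1p_*'^2$. The Cauchy–Schwarz inequality on $[0,\tau]$ and $[\tau,1]$ gives $\sigma_{\rm pool}<\sigma_{\rm single}$. The inequality is strict because $p_*$ has no corner at $\tau$.

### 3.2 The threshold for pooling

**Theorem 3.1.** *Assume (A5) and (A6). Let $K\to\infty$, $0\le s\le K$ and $\tau_\ell\to\tau\in(a,b)$.*

1. *If $s/s^*\to0$, then $\mathcal R_n\to\sigma_{\rm pool}^2$.*
2. *If $s/s^*\to\infty$, then $\mathcal R_n\to\sigma_{\rm single}^2$.*
3. *If $s/s^*$ stays bounded away from zero and infinity, then*
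$$\sigma_{\rm pool}^2<\liminf\mathcal R_n\le\limsup\mathcal R_n<\sigma_{\rm single}^2 .$$

*These statements also hold along subsequences. Hence the conditions in parts 1 and 2 are necessary as well as sufficient.*

Taking $s=0$ shows that $\sigma_{\rm pool}^2$ is the efficiency bound for an exactly common kink. For Lipschitz densities the theorem reads as follows.

| Size of the grid | The common kink bound is attainable exactly when |
|---|---|
| $K\le n^{1/3}$ | $s=o(\sqrt K)$ |
| $K>n^{1/3}$ | $s=o(K^2/\sqrt n)$ |

In particular, if $K/\sqrt n\to\infty$, one may take $s=K$. The common kink assumption is then redundant for first-order efficiency, provided the kink model holds at every level of the grid.

The gain at stake can be substantial. For normal errors and $[a,b]=[0.1,0.9]$, the ratio $\sigma_{\rm single}^2/\sigma_{\rm pool}^2$ is about $1.52$ at $\tau=0.5$ and $1.97$ at $\tau=0.8$.

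The next result shows that the loss in part 2 can be due entirely to ignorance of the regions.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $K^{2r+1}\le n$, $s/\sqrt K\to\infty$ and $s/K\to0$. An oracle that is told $\mathcal S$ can achieve a normalized maximal risk tending to $\sigma_{\rm pool}^2$ over $\mathcal P(K,s)\cap\mathcal N_n$, while $\mathcal R_n\to\sigma_{\rm single}^2$.*

## 4 Discussion

Theorem 3.1 applies to every way of choosing the levels to pool, including fused LASSO, fused SCAD and preliminary tests of commonality. Above the threshold, none of them reduces the limiting maximal risk.

Below the threshold, the full gain is available without recovering the regions. Indeed, averaging within the correct region need not help. Formula (A.9) below shows that weights confined to a shrinking interval of levels have limiting variance $\sigma_{\rm single}^2$. The estimator (2.3) also uses regions whose kink differs from the target, because increments inside those regions carry information about the sampling error at the target.

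Several restrictions remain. The number of visits is fixed, the grid grows, and the slope change stays away from zero. The exact constants are proved only around the location models in (A5). The attaining estimator uses weights computed from the centre $P_0$, as the definition of local minimax risk permits, and its clipping level uses a bound on $s$. We have not studied data-driven choices of these quantities or finite sample behaviour. The exact risk when $s\asymp s^*$ is also open.

## APPENDIX

### A.1 Proof of Proposition 2.1

By (A3) and the identity $Q'=1/f(Q)$, the $r$th derivative of $Q(\cdot|w)$ is $C$-Lipschitz on $[a,b]$. Hence, for every $w$, the differences of order $r+1$ of the sequence $k\mapsto\mu_{\theta_k}(w)$ are at most $C\delta^{r+1}$ in absolute value. Call such a sequence *regular*.

Choose $x_0>0$ with $x_0\le t\le1-x_0$ on $\Theta$, and set $z=0$. For $x\in[0,1]$, the left line $\alpha_k+\beta_kx$ is a linear combination of the values of $\mu_{\theta_k}$ at $0$ and $x_0$. The coefficients are bounded and do not depend on $k$, so this sequence is regular. The right line $\alpha_k+\beta_kx+\Delta_k(x-t_k)$ is regular for the same reason, using $1-x_0$ and $1$. Subtracting each line from $\mu_{\theta_k}$ shows that
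$$\Delta_k(x-t_k)_+\qquad\text{and}\qquad\Delta_k(t_k-x)_+$$
are regular, uniformly in $x$.

Take any $2r+1$ consecutive levels, and let $x$ be the median of their kinks. Each of the two sequences vanishes at $r+1$ or more of these levels. On sequences of length $2r+1$ with $r+1$ prescribed zeros, the map taking differences of order $r+1$ is injective, since its kernel consists of polynomials of degree at most $r$ with $r+1$ zeros. There are finitely many zero patterns, so both sequences are bounded by $C\delta^{r+1}$ on these levels. Since $|\Delta_k|\ge c$, all $2r+1$ kinks lie within $C\delta^{r+1}$ of $x$. ∎

### A.2 Proof of Theorem 2.1

All assertions below are for large $n$. For $\theta,\theta'\in\Theta$, condition (A2) gives
$$\begin{gathered}c|\theta-\theta'|^2\le E(\mu_\theta-\mu_{\theta'})^2\le\sup_w(\mu_\theta-\mu_{\theta'})^2\le C|\theta-\theta'|^2,\\ E|\dot\mu_\theta-\dot\mu_{\theta'}|+E|\mathbf x_t-\mathbf x_{t'}|\le C|\theta-\theta'|,\\ E|\mu_{\theta'}-\mu_\theta-\dot\mu_\theta^\top(\theta'-\theta)|\le C|\theta-\theta'|^2 .\end{gathered}\tag{A.1}$$
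The lower bound holds because $\theta$ is a Lipschitz function of the coefficients of the two affine pieces on $x\le x_0$ and $x\ge1-x_0$. The second line uses the bounded density of $X$, and the third follows by integrating the second.

By (A3), the gap between adjacent quantile curves lies between $\delta/L$ and $L\delta$. Thus $|\theta_k-\theta_{k-1}|\le C/K$. The matrix $E\mathbf x_t\mathbf x_t^\top$ is uniformly positive definite, by (A2), linear independence and compactness. Proposition 2.1 gives $\max_k|t_k-t_\ell|\le CK^{-r}\to0$. Therefore, for a suitable $M$,
$$\|J_k^{-1}\|\le M/2,\qquad |\mathbf j_k-\mathbf j_{k-1}|\le C/K. \tag{A.2}$$

Put $\epsilon=\max_k|\tilde\theta_k-\theta_k|$ and $\eta_k=\|\tilde J_k-J_k\|$.

**Lemma A.1.** *We have $P(\sqrt n\,\epsilon>y)\le Ce^{-cy^2}$ for $y>0$, and $|\tilde{\mathbf j}_k-\mathbf j_k|\le C\eta_k$. On the event $\epsilon\le n^{-1/2}\log n$,*
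$$E(\eta_k^2\mid\text{fold }1)\le Cn^{-2/3},\qquad P(\eta_k>n^{-1/4}\mid\text{fold }1)\le Ce^{-cn^{1/6}}.$$

*Proof of Lemma A.1.* Let
$$\mathcal G=\sup_{u\in[a,b],\,\theta\in\Theta}\big|(\mathbb P_1-E)\,\dot\mu_\theta\,(u-1\{Y\le\mu_\theta\})\big|.$$
Each set $\{y\le\mu_\theta(w)\}$ is a union or intersection of two half-spaces. The class is therefore bounded and has polynomial uniform covering numbers. For such a class, the expected supremum of a centred average of $N$ independent copies is $O(N^{-1/2})$, uniformly in the law (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applying this to each visit gives $E\mathcal G\le Cn^{-1/2}$. The bounded differences inequality over subjects then gives a Gaussian tail for $\sqrt n\,\mathcal G$.

By (A3), (A.1) and the boundedness of $\mu_\theta$, the population excess check loss at $\theta$ is at least $c|\theta-\theta_k|^2$. Integration along the segment from $\theta_k$ to $\theta$ shows that the empirical excess loss differs from it by at most $\mathcal G|\theta-\theta_k|$. Hence $\epsilon\le C\mathcal G$.

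If $\|\tilde J_k^{-1}\|\le M$, then $|\tilde{\mathbf j}_k-\mathbf j_k|\le M^2\eta_k$. Otherwise (A.2) forces $\eta_k\ge1/M$, and the same bound holds.

Given fold 1, the bias of $\tilde J_k$ is $O(n^{-1/3}+\epsilon)$. Each entry is an average of $N/3$ independent terms whose size and variance are $O(n^{1/3})$. This gives the second moment bound, and Bernstein's inequality gives the tail bound. ∎

*Proof of Theorem 2.1.* It suffices to treat (2.3), with leading term $\sqrt n\,\mathbb P_3\phi_\omega$, and then average over the rotations.

Let $\mathcal E$ be the event $\epsilon\le n^{-1/2}\log n$. When $K^{2r+1}\le n$, include in $\mathcal E$ the requirement $\max_k\eta_k\le n^{-1/4}$. The probability of $\mathcal E^c$ is smaller than any power of $n$. The estimator, the linear term and the asserted bias are bounded by a fixed power of $n$, so $\mathcal E^c$ contributes $o(1)$.

We work on $\mathcal E$. Write $\|\xi\|_{\mathcal E}^2=E(\xi^21_{\mathcal E})$, and let $\tilde E$ denote expectation given folds 1 and 2.

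*Single levels.* By (A3) and (A.1),
$$\tilde E\tilde\phi_k=-\tilde{\mathbf j}_k^\top J_k(\tilde\theta_k-\theta_k)+O(\epsilon^2),\qquad \tilde E(\tilde\phi_k-\phi_k)^2\le C(\epsilon+\eta_k^2). \tag{A.3}$$
Since $\mathbf j_k^\top J_k$ selects the last coordinate,
$$\check t_k-t_k=\kappa_k+(\mathbb P_3-\tilde E)\tilde\phi_k,\qquad |\kappa_k|\le C\epsilon(\eta_k+\epsilon),\qquad\|\kappa_k\|_{\mathcal E}\le Cn^{-5/6}. \tag{A.4}$$
Dependence within subjects increases the variance of an average by at most the factor $m$. Thus, for every $s$,
$$\max_k\ nE(\check t_k-t_k-\mathbb P_3\phi_k)^2\to0. \tag{A.5}$$

*Decomposition.* Put
$$d_k=\sqrt{nK}(t_k-t_{k-1}),\qquad\zeta_k=\sqrt{nK}(\check t_k-\check t_{k-1})-d_k .$$
By (2.2), the error of (2.3), multiplied by $\sqrt n$, equals
$$\sqrt n\sum_k\omega_k(\check t_k-t_k)+G,\qquad G=K^{-1/2}\sum_k\Omega_k\{\psi(d_k+\zeta_k)-\zeta_k\}. \tag{A.6}$$
The first term is handled by (A.5).

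If $K^{2r+1}>n$, then $G=\sqrt n\sum_k\Omega_k(t_k-t_{k-1})$ is nonrandom. Proposition 2.1 gives $|G|\le Cs\sqrt nK^{-r-1}\le Cs/s^*$, which proves the theorem in this case.

Assume now that $K^{2r+1}\le n$. Then $K\le n^{1/3}$ and $\sqrt K\le s^*\le2\sqrt K$.

*Increments.* Let $\pi_k=\phi_k-\phi_{k-1}$ and $\tilde\pi_k=\tilde\phi_k-\tilde\phi_{k-1}$. Since $\epsilon=o(\delta)$, the fitted curves from Step 1 do not cross. By (A.2),
$$|\pi_k|\le C(K^{-1}+\mathbf 1_k),\qquad|\tilde\pi_k|\le C(K^{-1}+\eta_k+\eta_{k-1}+\tilde{\mathbf 1}_k). \tag{A.7}$$
Here $\mathbf 1_k$ indicates that $Y$ lies between the true curves $k-1$ and $k$, and $\tilde{\mathbf 1}_k$ does the same for the fitted curves. In each family the events are disjoint and have conditional probability at most $C/K$. Consequently $\Pi=\sup_{y,w}\sum_k|\tilde\pi_k|$ satisfies
$$\|\Pi\|_{\mathcal E}\le C(1+Kn^{-1/3})\le C.$$

Write $\zeta_k=\bar\zeta_k+\xi_k$, where $\bar\zeta_k=\sqrt{nK}(\kappa_k-\kappa_{k-1})$ and $\xi_k=\sqrt{nK}(\mathbb P_3-\tilde E)\tilde\pi_k$. Put $\xi_k^0=\sqrt{nK}\,\mathbb P_3\pi_k$. From (A.3), (A.4) and (A.7),
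$$E(\xi_k^0)^2\le C,\qquad \bar\zeta_k^2+\tilde E(\xi_k-\xi_k^0)^2\le Cn^{-1/6}\log^2n,\qquad\|\bar\zeta_k\|_{\mathcal E}\le CK^{-1/2}. \tag{A.8}$$
Moreover, $\xi_k=\sum_i\xi_{ik}$ is a sum over subjects of conditionally independent centred terms, with
$$|\xi_{ik}|\le C\sqrt{K/n},\qquad\sum_k|\xi_{ik}|\le C\Pi\sqrt{K/n}.$$

*Levels without a change.* Let $\chi(y)=y-\psi(y)$. This function is odd, $|\chi'(y)|\le|y|/\lambda$, and $|\chi'''|\le C$. The part of $G$ with $k\notin\mathcal S$ is
$$G_0=-K^{-1/2}\sum_{k\notin\mathcal S}\Omega_k\chi(\bar\zeta_k+\xi_k).$$

Replace the summands $\xi_{ik}$ by $-\xi_{ik}$, one at a time. Their first two moments are unchanged, so Taylor's formula gives
$$2|\tilde E\chi(\xi_k)|=|\tilde E\chi(\xi_k)-\tilde E\chi(-\xi_k)|\le C\sum_i\tilde E|\xi_{ik}|^3\le C\sqrt{K/n}.$$
Adding $\bar\zeta_k$ changes this mean by at most $C|\bar\zeta_k|/\lambda$. By (A.8),
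$$\|\tilde EG_0\|_{\mathcal E}\le CK/\sqrt n+C/\lambda=C/\lambda+o(1).$$

For the conditional variance we use the Efron–Stein inequality. It gives the bound $\sum_i\tilde E(G_0-G_0^{(i)})^2$ for any variables $G_0^{(i)}$ not depending on subject $i$. Obtain $G_0^{(i)}$ by deleting $\xi_{ik}$ for every $k$. Then
$$|G_0-G_0^{(i)}|\le\frac C{\lambda\sqrt K}\sum_k|\xi_{ik}|\,(1+|\xi_k-\xi_{ik}|).$$
The last factors are conditionally independent of subject $i$ and have bounded second moments. Conditioning on that subject and applying Minkowski's inequality gives $\tilde E(G_0-G_0^{(i)})^2\le C\Pi^2/(n\lambda^2)$. Therefore $\|G_0\|_{\mathcal E}\le C/\lambda+o(1)$.

*Levels with a change.* The map $y\mapsto\psi(d_k+y)-y$ is 1-Lipschitz. By (A.8) and $s=O(\sqrt K)$, the remaining part of $G$ is within $o(1)$, in $\|\cdot\|_{\mathcal E}$, of
$$G_1=K^{-1/2}\sum_{k\in\mathcal S}\Omega_k\{\psi(d_k+\xi_k^0)-\xi_k^0\}.$$
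Set $B_n=EG_1$. Since $|\psi|\le\lambda$, we have $|B_n|\le C\lambda s/\sqrt K$. The Efron–Stein inequality and (A.7) give
$$\operatorname{Var}G_1\le CE\Big(\sum_{k\in\mathcal S}|\pi_k|\Big)^2\le Cs/K\to0 .$$
This completes the proof. ∎

### A.3 Proof of Theorem 3.1

#### Upper bounds

Under $P_0$, put $U_{ij}=F_0(e_{ij})$. Block inversion gives
$$\phi_k=\frac{D(W)\,(\tau_k-1\{U\le\tau_k\})}{Vg(\tau_k)}.$$
Terms from different visits are uncorrelated, by (A5) and $E_0D=0$.

For $P\in\mathcal P(K,s)\cap\mathcal N_n$, the design density and the conditional density are within a factor $1+o(1)$ of those under $P_0$. By (A3) and (A.1), $\theta_k$ and $J_k$ then approach their values under $P_0$, and $\phi_k$ does so in $L^2$. This convergence is uniform in $k$ and $P$. Hence, uniformly,
$$\operatorname{Var}_P\Big(n^{-1/2}\sum_{i,j}\phi_\omega\Big)=\frac1V\sum_{k,l}\omega_k\omega_l\frac{\tau_k\wedge\tau_l-\tau_k\tau_l}{g(\tau_k)g(\tau_l)}+o(1). \tag{A.9}$$

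Let $\hat t_{\rm single}$ be the average of $\check t_\ell$ over the rotations. By (A.5) and (A.9), its normalized maximal risk tends to $\sigma_{\rm single}^2$ for every $s$.

Next, let $p_K$ be the polygon through $(0,0)$, the points $(\tau_k,g(\tau_k))$ and $(1,0)$. Let $c_k$ be the decrease in its slope at $\tau_k$. Then
$$p_K(u)=\sum_kc_k(u\wedge\tau_k-u\tau_k),\qquad \sum_k|c_k|\le C,\qquad I_K:=\sum_kc_kg(\tau_k)=\int_0^1 p_K'^2\to I.$$
Take $\omega_k=c_kg(\tau_k)/I_K$. The right side of (A.9) tends to $\sigma_{\rm pool}^2$. If $s=o(s^*)$, Theorem 2.1 now gives $\limsup\mathcal R_n\le\sigma_{\rm pool}^2$.

If only $s=O(s^*)$, use $(1-\vartheta)\hat t_{\rm single}+\vartheta\hat t$, with $\lambda$ and $\vartheta\in(0,1)$ fixed. Since $B_n$ is nonrandom and the linear terms are centred,
$$\limsup\mathcal R_n^{1/2}\le\big[\{(1-\vartheta)\sigma_{\rm single}+\vartheta\sigma_{\rm pool}\}^2+C'\vartheta^2\lambda^2\big]^{1/2}+C\vartheta/\lambda,$$
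where $C'$ depends on the bound for $s/s^*$. At $\vartheta=0$, the right side equals $\sigma_{\rm single}$ and has derivative $\sigma_{\rm pool}-\sigma_{\rm single}+C/\lambda$. This is negative for large $\lambda$. Thus $\limsup\mathcal R_n<\sigma_{\rm single}^2$.

#### Perturbations of the centre

We first show how to prescribe the law of each visit without assuming independent errors. Fix a compact interval $\mathcal U\subset(0,1)$. Let $H(u,w)$ be smooth in $u$ and vanish for $u\notin\mathcal U$. Put $h=\partial_uH$ and $\bar h(u)=E_0h(u,W)$.

Let $f_U$ be the joint density of $(U_1,\dots,U_m)$, which is bounded below on $\mathcal U^m$. Define
$$\mathcal Lh=\sum_j\{h(U_j,W_j)-\bar h(U_j)\}+\frac1{f_U(U_1,\dots,U_m)}\sum_j\bar h(U_j)\prod_{l\ne j}\frac{1\{U_l\in\mathcal U\}}{|\mathcal U|}.$$
The linear map $\mathcal L$ is bounded in the supremum norm and in the $L^2(P_0)$ norm $\|\cdot\|_2$. By (A5) and $\int\bar h=0$,
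$$E_0(\mathcal Lh\mid U_j,W_j)=h(U_j,W_j).$$
For small $\|h\|_\infty$, therefore, $P_h=(1+\mathcal Lh)P_0$ is a probability law. Each visit keeps its design law and has conditional distribution function
$$F\{\mu_{\theta^*}(w)+e\mid w\}=F_0(e)+H\{F_0(e),w\}. \tag{A.10}$$

For Lipschitz functions $p$ on $[0,1]$ that vanish at both ends, write $\langle p,\tilde p\rangle=\int p'\tilde p'$ and $\|p\|^2=\langle p,p\rangle$. Define
$$S_n[p]=-n^{-1/2}\sum_{i,j}p'(U_{ij})D(W_{ij}),\qquad \Lambda[p]=\prod_{i=1}^N\Big\{1-n^{-1/2}\sum_jp'(U_{ij})D(W_{ij})\Big\}.$$
When $\|p'\|_\infty=o(\sqrt n)$, the measure $\mathbb Q[p]=\Lambda[p]P_0^N$ is a probability law for the sample. It serves as an approximation and need not belong to the model. Direct calculation gives
$$E_0\Lambda[p]\Lambda[\tilde p]=(1+V\langle p,\tilde p\rangle/N)^N. \tag{A.11}$$

Squared Hellinger distance is subadditive over subjects. Hence, when the density ratios for one subject are uniformly close to one,
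$$\begin{gathered}d_{TV}(\mathbb Q[p],\mathbb Q[\tilde p])\le C\|p-\tilde p\|,\\ d_{TV}(P_h^N,\mathbb Q[p])\le C\|\sqrt n\,h+p'D\|_2\quad\text{if $p$ is supported in }\mathcal U.\end{gathered}\tag{A.12}$$
The second line uses $\mathcal L(p'D)=\sum_jp'(U_j)D(W_j)$.

The next lemma is the one-dimensional local asymptotic minimax theorem of Hájek (1972), including its uniqueness part.

**Lemma A.2.** *Let $p_n'$ be uniformly bounded, with $V\|p_n\|^2\to\mathcal I>0$. Suppose statistics $T_n$ satisfy*
$$\limsup_n E_{\mathbb Q[vp_n]}\min\{(T_n-v)^2,M'\}\le\varrho<\infty$$
*for every $v\in\mathbb R$ and $M'>0$. Then $\varrho\ge1/\mathcal I$. If $\varrho=1/\mathcal I$, then $T_n-S_n[p_n]/\mathcal I\to0$ in $P_0$-probability.*

*Proof of Lemma A.2.* Under $P_0$,
$$\log\Lambda[vp_n]=vS_n[p_n]-v^2\mathcal I/2+o_P(1),\qquad S_n[p_n]\Rightarrow N(0,\mathcal I).$$
The hypothesis at $v=0$ makes $T_n$ tight. By Le Cam's third lemma, each joint subsequential limit of $(T_n,S_n[p_n]/\mathcal I)$ defines a randomized estimator of $v$ from one $N(v,1/\mathcal I)$ observation. Its risk is at most $\varrho$ everywhere. Under squared error, that observation is minimax and admissible (Blyth, 1951). By strict convexity, it is the only estimator with risk at most $1/\mathcal I$ everywhere. ∎

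Write $D=\nu^\top\dot\mu_{\theta^*}$, where the last coordinate of $\nu$ is one. For small $y$, put $D_y=\mu_{\theta^*+y\nu}-\mu_{\theta^*}$. This function is Lipschitz in $y$, and for almost every $y$,
$$|\partial_yD_y(w)-D(w)|\le C\big(|y|+1\{|x-t^*|\le|y|\}\big). \tag{A.13}$$

**Lemma A.3 (common kinks).** *For each $v$, there are laws $P_n\in\mathcal P(K,0)\cap\mathcal N_n$ with common kink $t^*+v/\sqrt n$ such that $d_{TV}(P_n^N,\mathbb Q[vp_*])\to0$.*

*Proof of Lemma A.3.* Take $p\in C_c^\infty(0,1)$ equal to $g$ near $[a,b]$, and set
$$H(u,w)=\frac{p(u)}{g(u)}\Big[F_0\{F_0^{-1}(u)-D_{v/\sqrt n}(w)\}-u\Big].$$
By (A.10), every quantile at a level in $[a,b]$ is shifted by $D_{v/\sqrt n}$. This gives (A1) with the stated common kink. The derivatives of $H$ in $u$ up to order $r+1$ are $O(n^{-1/2})$. By (A6), $P_h\in\mathcal P(K,0)\cap\mathcal N_n$ for large $n$.

Also, $\sqrt n\,h\to-vp'D$ boundedly and almost everywhere. By (A.12),
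$$\limsup d_{TV}(P_h^N,\mathbb Q[vp_*])\le C|v|\,\|p-p_*\|,$$
where $C$ does not depend on $p$. The admissible functions $p$ approximate $p_*$ in this norm, because smooth compactly supported functions are dense in $H_0^1(0,a)$ and $H_0^1(b,1)$. A diagonal choice finishes the proof. ∎

#### Random staircases

The main construction hides a smooth drift of the kink in $s$ randomly placed jumps. Assume that $s\ge c_0s^*$ for a constant $c_0>0$. Then $s\to\infty$, and
$$K/s^2\le c_0^{-2},\qquad K/s\le c_0^{-1}\min(\sqrt K,\sqrt n/K)\le c_0^{-1}n^{1/6}. \tag{A.14}$$

Fix $p\in C_c^\infty(0,1)$, and let $A=p/g$, extended by zero. Fix a smooth function $\Gamma:[0,1]\to[0,1]$ that equals zero near $0$ and one near $1$. Constants may now depend on $p$ and $\Gamma$.

Extend $\tau_k=a+k\delta$ to all integers $k$. The *interpolant* of a sequence $(y_k)$ is the function equal to
$$y_{k-1}+(y_k-y_{k-1})\,\Gamma\{(u-\tau_{k-1})/\delta\}\qquad\text{on the cell }[\tau_{k-1},\tau_k].$$
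It is smooth, and it is constant within distance $c\delta$ of each grid point.

Put $k_i=\lfloor iK/s\rfloor$ for $i=0,\dots,s$. Each block length $k_i-k_{i-1}$ lies between $K/(2s)$ and $2K/s$. Choose $\iota_i$ uniformly from $\{k_{i-1}+1,\dots,k_i\}$, independently for $i=1,\dots,s$. Set
$$A_k=\begin{cases}A(\tau_{k_{i-1}}),&k_{i-1}\le k<\iota_i,\\ A(\tau_{k_i}),&\iota_i\le k\le k_i,\\ A(\tau_k),&k<0\text{ or }k>K.\end{cases}$$
Then $|A_k-A_{k-1}|\le C/s$ at the chosen indices, and $|A_k-A_{k-1}|\le C/K$ elsewhere.

Let $p_\iota$ be the interpolant of $g(\tau_k)A_k$, read as zero when $A_k=0$. Then $p_\iota\to p$ uniformly in $u$ and $\iota$. Put $\bar p=E_\iota p_\iota$. Within each block, $E_\iota A_k$ interpolates $A$ linearly between the endpoints. On cell $k$, uniformly in $k$, it follows that
$$\bar p'(u)=\{p'(\tau_k)+o(1)\}\,\Gamma'\{(u-\tau_{k-1})/\delta\}.$$
Thus $\bar p'$ is uniformly bounded and
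$$\|\bar p\|^2\to\|p\|^2\int_0^1\Gamma'^2. \tag{A.15}$$

**Lemma A.4 (staircases).** *There is $v_0>0$ with the following property. Fix $v$ such that $|v|s^*/s\le v_0$ for all large $n$.*

1. *For large $n$, there are laws $P_\iota\in\mathcal P(K,s)\cap\mathcal N_n$ with kinks $t_k=t^*+vA_k/\sqrt n$ such that $\max_\iota d_{TV}(P_\iota^N,\mathbb Q[vp_\iota])\to0$.*
2. *The mixture $\mathbb M_v=E_\iota\mathbb Q[vp_\iota]$ is contiguous to $P_0^N$. If $K/s^2\to0$, then $d_{TV}(\mathbb M_v,\mathbb Q[v\bar p])\to0$.*

*Proof of Lemma A.4.* **Part 1.** Put $y_k=vA_k/\sqrt n$ and
$$\Psi(u,y,w)=u-F_0\{F_0^{-1}(u)+D_y(w)\}.$$
Let $H_k(w)=\Psi(\tau_k,y_k,w)$, read as zero when $y_k=0$. Let $H(\cdot,w)$ be its interpolant, and set $P_\iota=P_h$. For large $n$, $H$ is supported in a fixed compact interval $\mathcal U$.

On $\mathcal U$ we have $|\partial_y\Psi|\le C$ and $|\partial_u\Psi|\le C|y|$. Hence $|H_k-H_{k-1}|\le C|v|/(s\sqrt n)$. Since $s\le K$, we also have $K/\sqrt n\le s^*/s$. Therefore
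$$\frac{|H|}{\delta}\le C|v|\frac{s^*}s,\qquad|\partial_u^jH|\le\frac{C|v|K^j}{s\sqrt n}\le C|v|\frac{s^*}s\quad(1\le j\le r+1), \tag{A.16}$$
where $C$ does not depend on $v$. By (A.14), $\|h\|_\infty=O(n^{-1/3})$. So $P_\iota$ is a probability law in $\mathcal N_n$.

For small $v_0$, the point $u_k=\tau_k-H_k(w)$ lies in the interval around $\tau_k$ on which $H(\cdot,w)$ is constant. Thus $u_k+H(u_k,w)=\tau_k$. By (A.10) and the definition of $\Psi$,
$$Q(\tau_k|w)=F_0^{-1}(\tau_k)+\mu_{\theta^*+y_k\nu}(w).$$
This identity is exact, and it proves (A1) and (A4). Condition (A2) is unchanged. For small $v_0$, condition (A3) follows from (A.10), (A.16) and the slack in (A6).

It remains to linearize. From here on, constants may also depend on $v$ and $c_0$. Put
$$R(u,y,w)=\Psi(u,y,w)+yg(u)D(w),\qquad \varpi_n(w)=n^{-1/2}+1\{|x-t^*|\le Cn^{-1/2}\}.$$
We have $\partial_uR=-g'(u)(D_y-yD)+O(y^2)$. For $|y|\le\max_k|y_k|$, (A.13) gives
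$$|\partial_yR|\le C\varpi_n,\qquad|\partial_uR|\le Cn^{-1/2}\varpi_n .$$
The function $H+vn^{-1/2}p_\iota D$ is the interpolant of $R(\tau_k,y_k,w)$. On cell $k$, therefore,
$$|\sqrt n\,h+vp_\iota'D|\le C\varpi_n(w)\,(1+K|A_k-A_{k-1}|).$$
The chosen cells have total length $s\delta$, and $E_0\varpi_n^2\le Cn^{-1/2}$. Hence
$$\|\sqrt n\,h+vp_\iota'D\|_2^2\le Cn^{-1/2}K/s=O(n^{-1/3}).$$
Part 1 follows from (A.12).

**Part 2.** Let $\tilde\iota$ be an independent copy of $\iota$. Let $\Upsilon_i$ be the integral of $p_\iota'p_{\tilde\iota}'$ over block $i$. The values of $A_k$ at block endpoints are nonrandom, so the $\Upsilon_i$ are independent. Moreover,
$$\langle p_\iota,p_{\tilde\iota}\rangle=\|\bar p\|^2+\sum_i(\Upsilon_i-E\Upsilon_i).$$
We have $|p_\iota'|\le CK/s$ on chosen cells and $|p_\iota'|\le C$ elsewhere. Consequently
$$|\Upsilon_i|\le C/s+CKs^{-2}\,1\{\iota_i=\tilde\iota_i\}\le C .$$
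A coincidence has probability at most $2s/K$, so $\sum_iE\Upsilon_i^2\le CK/s^2$.

A bounded centred variable $\xi$ satisfies $Ee^\xi\le\exp(CE\xi^2)$. With $\Lambda_{\rm mix}=E_\iota\Lambda[vp_\iota]$, equation (A.11) thus yields
$$E_0\Lambda_{\rm mix}^2\le\exp\big(v^2V\|\bar p\|^2+CK/s^2\big).$$
This is bounded, which proves contiguity.

By (A.11) and Jensen's inequality, $E_0\Lambda_{\rm mix}\Lambda[v\bar p]\ge E_0\Lambda[v\bar p]^2$. It follows that
$$E_0(\Lambda_{\rm mix}-\Lambda[v\bar p])^2\le\exp\big(v^2V\|\bar p\|^2+CK/s^2\big)-\big(1+v^2V\|\bar p\|^2/N\big)^N.$$
The right side tends to zero if $K/s^2\to0$. ∎

#### Lower bounds

Pass to a subsequence on which $\mathcal R_n\to\varrho$. The upper bounds show that $\varrho<\infty$. Choose estimators $\hat t_n$ whose normalized maximal risks tend to $\varrho$, and put $T_n=\sqrt n(\hat t_n-t^*)$. Truncated losses are bounded, so their expectations transfer across the total variation approximations above.

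*Any $s$.* By Lemma A.3, the hypothesis of Lemma A.2 holds with $p_n=p_*$. Hence $\varrho\ge\sigma_{\rm pool}^2$, which completes part 1 of the theorem. Moreover, if $\varrho=\sigma_{\rm pool}^2$, then
$$T_n-\sigma_{\rm pool}^2S_n[p_*]\to0\quad\text{in $P_0$-probability}. \tag{A.17}$$

*The case $s/s^*\to\infty$.* Choose $p$ with $p(\tau)=g(\tau)$. Lemma A.4 applies to every fixed $v$, and $K/s^2\to0$. Under $P_\iota$,
$$\sqrt n(t_\ell-t^*)=vA_\ell\to v$$
uniformly in $\iota$. Averaging the risk over $\iota$ and using both parts of Lemma A.4 verifies the hypothesis of Lemma A.2 with $p_n=\bar p$. By (A.15),
$$\varrho\ge\Big(V\|p\|^2\int_0^1\Gamma'^2\Big)^{-1}.$$
The infimum of $\int\Gamma'^2$ is one. The infimum of $\|p\|^2$ subject to $p(\tau)=g(\tau)$ is $g(\tau)^2/\{\tau(1-\tau)\}$, approached by smoothing the tent function with its peak at $\tau$. Thus $\varrho\ge\sigma_{\rm single}^2$, which completes part 2.

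*The case $s\ge c_0s^*$.* Suppose that $\varrho=\sigma_{\rm pool}^2$. Choose $p$ with $0\le p\le p(\tau)=g(\tau)$, supported in a subinterval of $(a,b)$ so short that
$$\langle p_*,p\rangle=-\int pg''\le I/2 .$$
Fix $v$ with $0<v\le c_0v_0$.

Under $\mathbb Q[vp_\iota]$, the statistic $S_n[p_*]$ has mean $vV\langle p_*,p_\iota\rangle$. Since $p_*'$ has bounded variation and $p_\iota\to p$ uniformly, integration by parts shows that this mean tends to $vV\langle p_*,p\rangle$. Its variance tends to $VI$, because the density ratio for each subject tends to one uniformly. Its independent summands are $O(n^{-1/2})$. The central limit theorem therefore applies uniformly in $\iota$.

By contiguity, (A.17) also holds under $\mathbb M_v$. Hence, under $\mathbb M_v$,
$$T_n-v\Rightarrow N\big(v\{\langle p_*,p\rangle/I-1\},\ \sigma_{\rm pool}^2\big).$$
The limit has second moment at least $\sigma_{\rm pool}^2+v^2/4$. But part 1 of Lemma A.4, together with $A_\ell\to1$, bounds all its truncated second moments by $\varrho=\sigma_{\rm pool}^2$. This contradiction shows that $\varrho>\sigma_{\rm pool}^2$ and completes part 3. Every argument above applies equally along a subsequence. ∎

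### A.4 Proof of Corollary 3.1

Here $s^*\le2\sqrt K$, so Theorem 3.1 gives $\mathcal R_n\to\sigma_{\rm single}^2$.

The oracle takes the weights $\omega_k=c_kg(\tau_k)/I_K$ and averages
$$\check t_\ell+\sum_{k\notin\mathcal S}\Omega_k(\check t_k-\check t_{k-1})$$
over the rotations. Its error has the form (A.6), with
$$G=-K^{-1/2}\sum_{k\in\mathcal S}\Omega_k(\bar\zeta_k+\xi_k).$$
The bounds (A.7) and (A.8) hold for every $s$. They give
$$\|G\|_{\mathcal E}^2\le C(s/K)^2+C\Big\|\sum_{k\in\mathcal S}|\tilde\pi_k|\Big\|_{\mathcal E}^2\le C\big(s/K+s^2n^{-2/3}\big)\le Cs/K\to0 .$$
The event $\mathcal E^c$ is negligible as before, and the conclusion follows from (A.5) and (A.9). ∎

## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22, 22–42.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32, 552–576.

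Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45, 923–958.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1, 175–194.

Jiang, L., Wang, H. J. and Bondell, H. D. (2013). Interquantile shrinkage in regression models. *Journal of Computational and Graphical Statistics*, 22, 970–986.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142, 201–211.

Li, C., Dowling, N. M. and Chappell, R. (2015). Quantile regression with a change-point model for longitudinal data: an application to the study of cognitive changes in preclinical Alzheimer's disease. *Biometrics*, 71, 625–635.

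Li, C., Wei, Y., Chappell, R. and He, X. (2011). Bent line quantile regression with application to an allometric study of land mammals' speed and mass. *Biometrics*, 67, 242–249.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wan, C. (2020). Composite estimation for quantile regression kink models with longitudinal data. arXiv:2009.02305.

Wan, C., Zhong, W., Zhang, W. and Zou, C. (2021). Multi-kink quantile regression for longitudinal data with application to the progesterone data analysis. arXiv:2112.05045.

Zhang, L., Wang, H. J. and Zhu, Z. (2017). Composite change point estimation for bent line quantile regression. *Annals of the Institute of Statistical Mathematics*, 69, 145–168.

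Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory*, 30, 1272–1314.

Zhong, W., Wan, C. and Zhang, W. (2020). Estimation and inference for multi-kink quantile regression. arXiv:2006.07924.
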